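# Sharp sampling conditions for detecting breaks in the jump behaviour of a process observed at renewal times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests of Bücher, Hoffmann, Vetter and Dette for a break in the jump measure of an Itô semimartingale use $n$ observations at distance $\Delta_n$ and assume $n\Delta_n^3\to0$. We determine how far this condition can be relaxed under renewal sampling. Drift and volatility are bounded and predictable, and the jump compensator is deterministic. The break redistributes the jump intensity within a compact interval, in a fixed smooth direction. The sampling times are independent of the process, and their rescaled gaps have a known density which is of order $x^{\kappa-1}$ at zero and meets mild tail conditions. We find the minimax detection boundary for every $\kappa>0$. The rate $(n\Delta_n)^{-1/2}$ is attainable if and only if $n\Delta_n^{3+1/\kappa}=O(1)$ for $\kappa<1$, $n\Delta_n^4=O(\log n)$ for $\kappa=1$, and $n\Delta_n^{3+2/(1+\kappa)}=O(1)$ for $\kappa>1$. Poisson sampling is thus critical. Every deterministic scheme requires $n\Delta_n^3=O(1)$.

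*Keywords and Phrases:* Change points; Lévy measure; minimax testing; multilevel bias correction; random sampling.

*AMS Subject Classification:* 60G51, 60K05, 62C20, 62G10.

## 1 Introduction

Inference on the jumps of a discretely observed process usually treats large increments as if they were jumps. The resulting bias is of the order of the distance between observations, and it limits the time span over which data of a given frequency can be pooled. This matters for change point problems, where a change in the bias can be mistaken for a change in the jumps.

Consider an Itô semimartingale

$$
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\bar\mu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx), \tag{1.1}
$$

whose jump measure $\mu$ has the deterministic compensator $\bar\mu(ds,dx)=ds\,\nu_s(dx)$. Throughout, $0<\Delta_n\le1$ and $k_n:=n\Delta_n\to\infty$. Bücher et al. (2017) test the constancy of $\nu_s$ on $[0,k_n]$ with a CUSUM process of empirical tail integrals. They work with equidistant data and bounded deterministic coefficients. Their condition $n\Delta_n^3\to0$ makes the bias $\Delta_n$ negligible against the stochastic error $k_n^{-1/2}$. They also indicate that standard arguments extend the theory to random coefficients and to non-equidistant data.

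We show that, once both extensions are made, the right sampling condition depends on the law of the short gaps. Let $b$ and $\sigma$ be bounded and predictable. Let $X$ be observed along an independent stationary renewal process with mean gap $\Delta_n$, whose rescaled gap density is known, is of order $x^{\kappa-1}$ at zero and meets the tail conditions in Condition 2.1. We consider breaks which add $\delta_n\gamma$ to the tail integral, where $\gamma$ is a fixed $C^1$ function with compact support in an interval on which the Lévy density is positive and Lipschitz. Such breaks are detectable at the rate $k_n^{-1/2}$ if and only if

$$
\begin{cases}
n\Delta_n^{3+1/\kappa}=O(1), & 0<\kappa<1,\\
n\Delta_n^{4}=O(\log n), & \kappa=1,\\
n\Delta_n^{3+2/(1+\kappa)}=O(1), & \kappa>1.
\end{cases} \tag{1.2}
$$

We also obtain the exact order of the detection boundary when (1.2) fails, including the case of constant $\Delta_n$. If (1.2) holds with $o$ in place of $O$, our statistic is asymptotically equivalent to the one computed from the true jumps, and it has the null limit found by Bücher et al. (2017). In contrast, no test improves the exponent 3 if the times are deterministic, or if all gaps exceed a fixed multiple of $\Delta_n$.

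It is not enough to keep only the short gaps, because they cover a vanishing share of the time span. Our test uses all increments and estimates their bias by merging pairs of adjacent ones. The lower bound rests on two processes in which a jump is followed by a brief excursion. In one of them the path jumps to the top of the excursion, and in the other it climbs there continuously. The jump measures differ, but the two excursions spend the same time at every level. A single observation during the excursion therefore cannot tell them apart.

The closest later work is by Hoffmann et al. (2018) and Hoffmann and Dette (2019). They treat gradual changes and, in the second paper, local alternatives and jumps of all sizes. Their coefficients are predictable and need only satisfy moment bounds, but their grids are equidistant with $n\Delta_n^{1+\tau}\to0$ for some $\tau<1$. For Lévy processes, Nickl et al. (2016) observe that counting estimators need $n\Delta_n^3\to0$ and go further by inverting the Lévy–Khintchine formula, which is not available here. Irregularly sampled Lévy processes are studied by Bücher and Vetter (2013, Section 5.1) and Kappus (2015). We know of no earlier lower bound for the present problem.

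Several ideas are borrowed. That random sampling can remove aliasing goes back to Shapiro and Silverman (1960); see Duffie and Glynn (2004) for Markov processes. Telescoping a bias over dyadic scales is the multilevel Monte Carlo idea of Heinrich (1998) and Giles (2008). Gaussian mixtures are handled by the second moment method, as in Ingster and Suslina (2003).

Section 2 constructs the bias correction. Section 3 states the hypotheses and the lower bounds, and Section 4 derives the tests and the detection boundary. The proofs are collected in the Appendix, Section 5.

## 2 Approximating the jumps by pairs of adjacent increments

A *sampling scheme* is a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ with $t_j\to\pm\infty$ as $j\to\pm\infty$. It may be random and may depend on $n$, but it is always independent of $X$. The data are the pairs $(t_j,X_{t_j})$ with $t_j\in[0,k_n]$.

**Condition 2.1.**

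(a) $X$ has the form (1.1), with predictable $b,\sigma$ and deterministic $\nu_t$, all of which may depend on $n$. For a fixed $K\ge1$ we have $|b|,|\sigma|\le K$. Moreover, $\sup_{n,t}\int(1\wedge x^2)\,\nu_t(dx)<\infty$.

(b) The scheme is a stationary renewal process whose gap distribution is that of $\Delta_nG$. Here $G>0$ has a known density $p$ which does not depend on $n$, with $\mathbb EG=1$ and $\mathbb EG^2<\infty$.

(c) There are $\kappa,c_1,c_2>0$ such that $c_1x^{\kappa-1}\le p(x)\le c_2x^{\kappa-1}$ on $(0,1]$. With $\bar F(x)=\mathbb P(G>x)$ and $0/0=0$,
$$\int_1^\infty \frac{x\bar F(x)^2}{p(x)}\,dx<\infty .$$

The expected number of observations is then $n$. Gamma and Weibull laws with mean one and shape $\kappa$ satisfy the condition. Poisson sampling has $\kappa=1$.

Let $\mathcal C$ be the class of $C^4$ functions $f$ on $\mathbb R$ which vanish near zero and have $\|f\|:=\sum_{i=0}^4\|f^{(i)}\|_\infty<\infty$. For $s<t<u$ put

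$$
\begin{aligned}
R(s,t)&=f(X_t-X_s)-\sum_{s<r\le t}f(X_r-X_{r-}),\\
D(s,t,u)&=f(X_u-X_s)-f(X_t-X_s)-f(X_u-X_t).
\end{aligned}
$$

The error $R$ is not observable, whereas $D$ is. They are linked by

$$D(s,t,u)=R(s,u)-R(s,t)-R(t,u). \tag{2.1}$$

The following bounds are smooth counterparts of the small-time estimate in Bücher et al. (2017, Lemma 2.2).

**Lemma 2.2.** *Under Condition 2.1(a) there is a constant $C$ such that, for all $f\in\mathcal C$ with $\|f\|\le1$ and all $s<t<u$,*

$$
|\mathbb E[R(s,t)\mid\mathcal F_s]|\le C(t-s)^2,\qquad \mathbb ER(s,t)^2\le C(t-s)^2,\qquad \mathbb ED(s,t,u)^2\le C(t-s)(u-t).
$$

With $N_n=n\Delta_n^2$, the accuracy we aim for is

$$
s_n=\Delta_n\times
\begin{cases}
N_n^{-1/(2+2\kappa)}, & \kappa<1,\\
\{N_n\log(e+N_n)\}^{-1/4}, & \kappa=1,\\
N_n^{-1/(3+\kappa)}, & \kappa>1.
\end{cases} \tag{2.2}
$$

Fix a $C^1$ probability density $B$ on $\mathbb R$ with support in $[1/2,1]$, and set

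$$
L=2\vee\lceil\log_2(\Delta_n/s_n)\rceil,\qquad B_i(x)=2^iB(2^ix),\qquad A(x)=\bar F(x)\int_0^xB_L(y)\,dy .
$$

Note that $\beta:=\int_0^\infty A\in[0,1]$. For two functions $P,Q$ write $[P,Q](x,y)=P'(x)Q(y)-P(x)Q'(y)$. Define $\omega=[A,B_0]+\beta\tilde\omega$, where

$$
\tilde\omega=
\begin{cases}
\sum_{i=0}^{L-1}[B_i,B_{i+1}], & \kappa<1,\\[2pt]
\frac1{L-1}\sum_{i=1}^{L-1}\big([B_0,B_i]+[B_i,B_L]\big), & \kappa=1,\\[2pt]
[B_0,B_L], & \kappa>1.
\end{cases} \tag{2.3}
$$

Finally, let $w(x,y)=\omega(x,y)/\{p(x)p(y)\}$ and $G_j=(t_j-t_{j-1})/\Delta_n$. For $\theta\in[0,1]$, the corrected sum is

$$
S_n(\theta,f)=\sum_{j:\,[t_{j-1},t_j]\subset[0,\theta k_n]}f(X_{t_j}-X_{t_{j-1}})\;-\sum_{j:\,[t_{j-1},t_{j+1}]\subset[0,\theta k_n]}w(G_j,G_{j+1})\,D(t_{j-1},t_j,t_{j+1}).
$$

**Theorem 2.3.** *Under Condition 2.1, for all $n$, $\theta\in[0,1]$ and $f\in\mathcal C$,*

$$
\mathbb E\Big|S_n(\theta,f)-\sum_{0<t\le\theta k_n}f(X_t-X_{t-})\Big|\le C\|f\|\,(1+k_ns_n).
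$$

*The constant depends only on $p$, $B$ and the bounds in Condition 2.1(a).*

No smoothness of $b$, $\sigma$ or $\nu_t$ is needed.

**Remark 2.4.** The three cases in (2.3) can be read in terms of electrical networks (Doyle and Snell, 1984). For $i<j$, the weight $[B_i,B_j]$ estimates the difference between the biases at the scales $2^{-i}\Delta_n$ and $2^{-j}\Delta_n$. Its cost in variance acts as a resistance of order $2^{(\kappa-1)i+(\kappa+1)j}$, and $\tilde\omega$ is a unit flow from scale $0$ to scale $L$. For $\kappa<1$ the flow passes through all scales, and for $\kappa>1$ it takes the direct edge. For $\kappa=1$ all edges into $L$ are equally expensive, and using them in parallel gains a logarithm. ∎

## 3 Breaks that no test can detect

### 3.1 Hypotheses

Fix $\theta_0\in(0,1)$ and a Lévy measure $\nu$ on $(0,\infty)$ with a locally Lipschitz density $h$. Write $U(z)=\nu([z,\infty))$. Fix also a compact interval $J\subset(0,\infty)$ on which $h>0$, and a $C^1$ function $\gamma\not\equiv0$ supported in the interior of $J$. For small $|\delta|$,

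$$\nu^{(\delta)}(dx)=\{h(x)-\delta\gamma'(x)\}\,dx$$

is a Lévy measure with tail integral $U+\delta\gamma$. We consider the following hypotheses.

$\mathbf H_0$: $X$ satisfies Condition 2.1(a), and $\nu_t=\nu$ for all $t$.

$\mathbf H_1(\delta)$: $X$ satisfies Condition 2.1(a), with $\nu_t=\nu$ for $t\le\theta_0k_n$ and $\nu_t=\nu^{(\delta)}$ for $t>\theta_0k_n$.

Both are composite, since $b$ and $\sigma$ are only known to be bounded by $K$. The minimax risk is

$$\mathcal R_n(\delta)=\inf_\phi\Big\{\sup_{\mathbf H_0}\mathbb E\phi+\sup_{\mathbf H_1(\delta)}\mathbb E(1-\phi)\Big\}.$$

The infimum runs over all tests based on the data, including tests which use $\nu$, $\gamma$ and $\theta_0$. From now on, $\delta_n$ denotes a nonnegative sequence tending to zero.

### 3.2 The lower bounds

The first bound applies to every sampling scheme. Put $g_j=(t_j-t_{j-1})\wedge1$ and, for $0<\ell\le1$,

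$$
I_n(\ell)=\mathbb E\sum_{j:\,0<t_j\le k_n}\frac{\ell}{\ell\vee g_j\vee g_{j+1}}\;1\{g_j\wedge g_{j+1}<\ell\}. \tag{3.1}
$$

**Theorem 3.1.** *For any sampling scheme, $\mathcal R_n(\delta_n)\to1$ in each of the following cases:*

*(a) $k_n\delta_n^2\to0$;*

*(b) there are $c>0$ and $0<\ell_n\le k_n^{-c}$ such that $\delta_n/\ell_n\to0$ and $\delta_n^2I_n(\ell_n)\to0$.*

The processes used in the proof have $\sigma\equiv1$, and their drift makes no reference to the sampling times. When the times are deterministic, the drift can be adapted to them, which gives a further bound.

**Proposition 3.2.** *For any deterministic scheme with at most $n$ points in $[0,k_n]$, we have $\mathcal R_n(\delta_n)\to1$ whenever $\delta_n=o(n^{-1/3})$.*

## 4 The testing procedures

### 4.1 The test and its asymptotic properties

Fix $\varepsilon>0$ with $U(\varepsilon)>0$. If the jumps were observed, one would use $T_n^\circ=\sup_{\theta\in[0,1],\,z\ge\varepsilon}|\mathbb T_n^\circ(\theta,z)|$, where

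$$
\mathbb T_n^\circ(\theta,z)=k_n^{-1/2}\big\{\mu((0,\theta k_n]\times[z,\infty))-\theta\,\mu((0,k_n]\times[z,\infty))\big\}.
$$

To imitate this statistic, let $\chi$ be a smooth distribution function with $\chi(0)=0$ and $\chi(1)=1$. For integers $q_n\to\infty$ put $f_z(x)=\chi(q_n(x-z))$ and

$$
T_n=k_n^{-1/2}\max_{\theta,z}\big|S_n(\theta,f_z)-\theta S_n(1,f_z)\big|.
$$

The maximum runs over $\theta\in\{i/q_n:0\le i\le q_n\}$ and $z\in\{\varepsilon+i/q_n:0\le i\le q_n^2\}$.

Let $\mathbb K$ be the Kiefer process, that is, the continuous centred Gaussian process with covariance $(\theta\wedge\theta'-\theta\theta')(y\wedge y')$. Then $\mathbb T(\theta,z)=\mathbb K(\theta,U(z))$ is the limit process of Bücher et al. (2017). Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{[0,1]^2}|\mathbb K|$.

**Theorem 4.1.** *Suppose that Condition 2.1(b), (c) holds and that $k_ns_n^2\to0$. Let $q_n\to\infty$ so slowly that $q_n^7(k_n^{-1/2}+k_n^{1/2}s_n)\to0$. Let $a\ge0$. Along any sequence of processes in $\mathbf H_1(ak_n^{-1/2})$, we have $T_n=T_n^\circ+o_{\mathbb P}(1)$ and*

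$$
T_n\rightsquigarrow\sup_{\theta\in[0,1],\,z\ge\varepsilon}\big|\mathbb T(\theta,z)-a(\theta\wedge\theta_0-\theta\theta_0)\gamma(z)\big|.
$$

*The test which rejects if $T_n>c_\alpha\{0\vee S_n(1,f_\varepsilon)/k_n\}^{1/2}$ has rejection probability tending to $\alpha$, uniformly over $\mathbf H_0$.*

### 4.2 The detection boundary

The main result shows that the bounds of Sections 2 and 3 match.

**Theorem 4.2.** *Suppose that Condition 2.1(b), (c) holds, and let $r_n=k_n^{-1/2}\vee s_n$. For every $\nu,\gamma,\theta_0$ as in Section 3.1,*

$$
\mathcal R_n(\delta_n)\to0\quad\text{if }\delta_n/r_n\to\infty,\qquad\qquad \mathcal R_n(\delta_n)\to1\quad\text{if }\delta_n/r_n\to0 .
$$

*The first limit is attained by a test based on $T_n$, for any $\varepsilon\le\min J$. This test does not otherwise use $\nu,\gamma,\theta_0$ or $K$.*

We call the rate $k_n^{-1/2}$ *attainable* if $\mathcal R_n(\delta_n)\to0$ whenever $k_n^{1/2}\delta_n\to\infty$.

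**Corollary 4.3.**

*(a) Under Condition 2.1(b), (c), the rate $k_n^{-1/2}$ is attainable if and only if (1.2) holds. The condition $k_ns_n^2\to0$ of Theorem 4.1 is equivalent to (1.2) with $o$ in place of $O$.*

*(b) Suppose that the scheme is deterministic with at most $n$ points in $[0,k_n]$, or that all its gaps are at least $c_0\Delta_n$ for a fixed $c_0>0$. Then the rate $k_n^{-1/2}$ is attainable only if $n\Delta_n^3=O(1)$.*

**Remark 4.4.** For Poisson sampling with $\Delta_n\equiv1$, the boundary is of order $(n\log n)^{-1/4}$. With $\Delta_n=(\log n/n)^{1/4}$ it is of order $n^{-3/8}(\log n)^{-1/8}$, which no deterministic scheme with $n$ points can match. Proposition 3.2 also applies to any fixed realisation of $n$ random times. There is no conflict, since the least favourable drift then depends on that realisation. The independence of the scheme and the process is therefore essential, and our results do not cover endogenous sampling. ∎

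## 5 Appendix

We drop the index $n$ from $k_n,\Delta_n,N_n,\delta_n,\ell_n$ and $q_n$. Constants $C$ do not depend on $n$ and may change from line to line. For $0<\eta\le1$ define

$$
\psi(\eta)=\begin{cases}\eta^{2\kappa},&\kappa<1,\\ \eta^2\log(e/\eta),&\kappa=1,\\ \eta^{1+\kappa},&\kappa>1.\end{cases}
$$

With $\eta_n=s_n/\Delta$, definition (2.2) gives

$$\eta_n\le1\quad\text{and}\quad N\eta_n^2\psi(\eta_n)\asymp1\qquad\text{whenever }N\ge1. \tag{5.1}$$

### 5.1 Proof of Lemma 2.2

Put $Y_r=X_r-X_s$. For $g\in C_b^2$ let

$$\mathcal A_rg(y)=\int\{g(y+x)-g(y)-x1_{\{|x|\le1\}}g'(y)\}\,\nu_r(dx).$$

Then $\|\mathcal A_rg\|_\infty\le C\|g\|_{C^2}$. Itô's formula yields

$$
|\mathbb E[g(Y_r)\mid\mathcal F_s]-g(0)|\le C\|g\|_{C^2}(r-s),\qquad \mathbb E[1\wedge Y_r^2\mid\mathcal F_s]\le C(r-s), \tag{5.2}
$$

where the second bound is the first for $g(y)=y^2/(1+y^2)$.

Since $f$ vanishes near zero, $|f'(y)|+|f''(y)|\le C(1\wedge y^2)$ and $\mathcal A_rf(0)=\int f\,d\nu_r$. The function $H(y,x)=f(y+x)-f(y)-f(x)$ is bounded in absolute value by each of $|xy|$, $2|x|$, $2|y|$ and $3$. Hence

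$$|H(y,x)|\le3(1\wedge|x|)(1\wedge|y|). \tag{5.3}$$

By Itô's formula again,

$$
\begin{aligned}
R(s,t)={}&\int_s^t\big\{b_rf'(Y_r)+\tfrac12\sigma_r^2f''(Y_r)+\mathcal A_rf(Y_r)-\mathcal A_rf(0)\big\}\,dr\\
&+\int_s^t\sigma_rf'(Y_r)\,dW_r+\int_s^t\!\!\int H(Y_{r-},x)\,(\mu-\bar\mu)(dr,dx).
\end{aligned}
$$

The function $\mathcal A_rf$ is deterministic and satisfies $\|\mathcal A_rf\|_{C^2}\le C$. So the first integrand is bounded, and by (5.2) its conditional mean is at most $C(r-s)$ in absolute value. The other two terms are martingales, with second moments at most $C\int_s^t(r-s)\,dr$ by (5.2) and (5.3). This proves both bounds on $R$.

Finally, $D(s,t,u)=H(X_t-X_s,X_u-X_t)$. Apply (5.3), and then (5.2) twice, conditioning first on $\mathcal F_t$. ∎

### 5.2 Proof of Theorem 2.3

Assume $\|f\|\le1$. Replace $X$ by the process on $\mathbb R$ which agrees with $X$ on $[0,\theta k]$ and is constant on either side. This does not change $S_n(\theta,f)$. In the bounds on $R$ in Lemma 2.2, $t-s$ may now be replaced by the length of $[s,t]\cap[0,\theta k]$. Also, $D(s,t,u)=0$ unless $0<t<\theta k$.

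*Step 1: the size of the weights.* Define

$$\|\omega\|_*^2=\iint\omega(x,y)^2\frac{xy}{p(x)p(y)}\,dx\,dy .$$

For $0\le i<j$, the function $[B_i,B_j]$ is bounded by $C2^{i+2j}$ and supported in $[2^{-i-1},2^{-i}]\times[2^{-j-1},2^{-j}]$. On this rectangle, $xy/\{p(x)p(y)\}\le C2^{(\kappa-2)(i+j)}$. Therefore

$$\|[B_i,B_j]\|_*^2\le C2^{(\kappa-1)i+(\kappa+1)j}.$$

Different pairs $(i,j)$ give rectangles with disjoint interiors. In the three cases of (2.3), $\|\tilde\omega\|_*^2$ is thus bounded by a constant times

$$\sum_{i<L}2^{2\kappa i},\qquad \frac1{(L-1)^2}\sum_{i=1}^{L-1}(4^i+4^L),\qquad 2^{(\kappa+1)L},$$

respectively. Next,

$$A'(x)=\bar F(x)B_L(x)-p(x)\int_0^xB_L . \tag{5.4}$$

By Condition 2.1(c),

$$
\|[A,B_0]\|_*^2\le C\Big\{\int xp+\int\frac{xB_L^2}{p}+\int_{2^{-L-1}}^\infty\frac{x\bar F^2}{p}\Big\}\le C2^{\kappa L}.
$$

Together these bounds give

$$1+\|\omega\|_*^2\le C/\psi(2^{-L}). \tag{5.5}$$

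In particular, $\omega$ vanishes almost everywhere on the set where $p(x)p(y)=0$.

*Step 2: reduction to a conditional mean.* Let

$$\Psi(t,x,y)=R(t,t+\Delta x)-w(x,y)\,D(t,t+\Delta x,t+\Delta x+\Delta y),$$

and put $\Sigma=\sum_{j\in\mathbb Z}\Psi(t_{j-1},G_j,G_{j+1})$. Lemma 2.2 gives

$$
\int\mathbb ER(t,t+\Delta x)^2\,dt\le Ck\Delta^2x^2,\qquad
\int\mathbb ED(t,t+\Delta x,t+\Delta x+\Delta y)^2\,dt\le Ck\Delta^2xy .
$$

It also gives $\int\mathbb E|R(t,t+\Delta x)|\,dt\le Ck\Delta x$. Since $\iint|\omega|\sqrt{xy}\le\|\omega\|_*$, the function $\Psi$ almost surely meets the integrability conditions of Lemma 5.1 below. Applying that lemma conditionally on $X$ and using $k\Delta=N$, we get

$$\mathbb E\{\Sigma-\mathbb E[\Sigma\mid X]\}^2\le CN(1+\|\omega\|_*^2). \tag{5.6}$$

The error to be bounded in the theorem differs from $\Sigma$ only through gaps which contain $0$ or $\theta k$. These contribute at most two values of $f$ and at most two terms of the form $wD$. The sum of the latter is at most $(2\sum_jw^2D^2)^{1/2}$ in absolute value, and $\mathbb E\sum_jw^2D^2\le CN\|\omega\|_*^2$ by the formula for the mean in Lemma 5.1. By (5.5) and (5.6), the left-hand side in the theorem is at most

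$$C+C\{N/\psi(2^{-L})\}^{1/2}+\mathbb E\big|\mathbb E[\Sigma\mid X]\big|. \tag{5.7}$$

*Step 3: the conditional mean.* Put $m(x)=\Delta^{-1}\int R(t,t+\Delta x)\,dt$. For $d>0$ and $t\in\mathbb R$, split each term $R(t+id,t+(i+1)d)$ into its conditional mean and a martingale difference. Lemma 2.2 yields

$$\mathbb E\Big|\sum_{i\in\mathbb Z}R(t+id,t+(i+1)d)\Big|\le C(kd+\sqrt{kd})\le C(1+kd).$$

Integrating over $t\in[0,d]$, with $d=\Delta x$, gives

$$\mathbb E|m(x)|\le Cx(1+Nx). \tag{5.8}$$

We also have $\mathbb E|m(x)|\le Ckx$ from Step 2. Together with $\mathbb EG^2<\infty$, this justifies the uses of Fubini's theorem below.

Write $\partial m(x,y)=m(x+y)-m(x)-m(y)$. By Lemma 5.1 and (2.1),

$$\mathbb E[\Sigma\mid X]=\int mp-\iint\omega\,\partial m .$$

Let $P,Q$ be two of the functions $A,B_0,\dots,B_L$, and put $\langle P\rangle=-\int P'm$. These functions are absolutely continuous and vanish at zero and at infinity. Hence $\int P'=\int Q'=0$ and $P'*Q=P*Q'$. The last identity removes the term $m(x+y)$, and we obtain

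$$\iint[P,Q]\,\partial m=\langle P\rangle\int Q-\langle Q\rangle\int P .$$

In each case of (2.3), it follows that $\iint\tilde\omega\,\partial m=\langle B_0\rangle-\langle B_L\rangle$. Thus $\iint\omega\,\partial m=\langle A\rangle-\beta\langle B_L\rangle$, and

$$\mathbb E[\Sigma\mid X]=\int m\,(p+A'-\beta B_L').$$

By (5.4), the function $p+A'-\beta B_L'$ vanishes outside $[0,2^{-L}]$, and its $L^1$ norm is at most $C2^L$. So (5.8) shows that the last term in (5.7) is at most $C(1+N2^{-L})$.

If $N\le1$, then $L=2$ and (5.7) is bounded. If $N\ge1$, then $\eta_n/4\le2^{-L}\le\eta_n$. In that case (5.1) bounds (5.7) by $C(1+N\eta_n)=C(1+ks_n)$. ∎

### 5.3 Proof of Theorem 3.1

It suffices to find one process in each hypothesis such that the total variation distance between the laws of the data tends to zero.

Let $\bar X$ be the Lévy process (1.1) with $\bar X_0=0$, $b=0$, $\sigma=1$ and Lévy measure $\nu$. A *$J$-jump* is a jump with size in $J$. Denote the times and sizes of the $J$-jumps of $\bar X$ by $(\tau_l,Y_l)$, and put $\lambda=\nu(J)$ and $t^*=\theta_0k$.

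*Proof of (a).* Compare $\bar X$ with the process obtained by changing the intensity of its $J$-jumps after $t^*$ to $\nu^{(\delta)}$. In the representation (1.1), the new process has a drift of order $\delta$. The Kullback–Leibler divergence between the two Poisson processes of $J$-jumps is at most $k\delta^2\int_J(\gamma')^2/h\to0$. Pinsker's inequality gives the claim.

*Proof of (b).*

*Step 1: the two processes.* On $J$ define $\Phi=(U+\delta\gamma)^{-1}\circ U$ and $v(y)=\Phi(y)-y$. The map $\Phi$ fixes the endpoints of $J$ and carries $\nu|_J$ to $\nu^{(\delta)}|_J$. On $J$, the density $h$ is Lipschitz and bounded away from zero, and $\Phi'=h/\{(h-\delta\gamma')\circ\Phi\}$. Hence $|v|+|v'|\le C\delta$.

For $0\le u\le1$ and large $n$, the map $y\mapsto y+uv(y)$ is therefore a diffeomorphism of $J$. It carries $h$ to a density $h_u$ with

$$h_0=h,\qquad \sup_J|h_u/h-1|\le C\delta. \tag{5.9}$$

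Define two profiles on $[0,\infty)$ by

$$\zeta_0(t)=(1-|2t/\ell-1|)_+,\qquad \zeta_1(t)=(1-t/\ell)_+ .$$

Both vanish for $t\ge\ell$, and both carry the uniform law on $[0,\ell]$ to the uniform law on $[0,1]$. However, $\zeta_0(0)=0$ and $\zeta_1(0)=1$. For $e\in\{0,1\}$ set

$$X^{(e)}_t=\bar X_t+\sum_{l:\,t^*<\tau_l\le t}v(Y_l)\,\zeta_e(t-\tau_l).$$

The process $X^{(0)}$ has the same jumps as $\bar X$. In $X^{(1)}$, the $J$-jumps after $t^*$ have sizes $\Phi(Y_l)$. The compensators are thus those of $\mathbf H_0$ and $\mathbf H_1(\delta)$. Both processes have $\sigma=1$ and a predictable drift with

$$|b_t|\le C(\delta/\ell)\big(1+\#\{l:t-\ell\le\tau_l<t\}\big).$$

Fix an integer $m_0>1+1/c$. The probability that some subinterval of $[0,k]$ of length $\ell$ contains $m_0$ of the $\tau_l$ is at most $(k/\ell+1)(2\lambda\ell)^{m_0}\to0$. Since $\delta/\ell\to0$, truncating the drift at $\pm1$ changes the paths with probability $o(1)$. The truncated processes belong to the two hypotheses. It therefore suffices to compare the data from $X^{(0)}$ and $X^{(1)}$, and we do so conditionally on the sampling times.

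*Step 2: jumps which carry no information.* Call the gap $(t_{j-1},t_j]$ *exposed* if it lies in $(t^*,k]$ and $g_j\wedge g_{j+1}<\ell$. Call a $J$-jump *marked* if it occurs in $(t_j-g_j,t_j]$ for an exposed gap $j$. Let

$$
V_t=W_t+\sum_{l\text{ marked},\ \tau_l\le t}Y_l,\qquad
V^{(e)}_t=V_t+\sum_{l\text{ marked},\ \tau_l\le t}v(Y_l)\zeta_e(t-\tau_l).
$$

The remainder $X^{(e)}-V^{(e)}$ is independent of $V^{(e)}$. Consider the profile attached to an unmarked $J$-jump after $t^*$, in a gap $j$ with $t_j\le k$.

- If the gap is exposed, the jump occurs at least $1\ge\ell$ before $t_j$. Its profile is never observed.
- If the gap lies in $(t^*,k]$ and is not exposed, then it and its successor both have length at least $\ell$. The profile is observed only at $t_j$, through $\zeta_e(t_j-\tau_l)$. Given the number and sizes of the $J$-jumps in the gap, their times are independent and uniform. The joint law of these values is therefore the same for $e=0$ and $e=1$.
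- If $t_{j-1}<t^*<t_j$, no profile is observed unless a $J$-jump occurs in $(t_j-\ell,t_j]$. This has probability at most $\lambda\ell$.

So the sampled remainders are within total variation distance $\lambda\ell$ of each other. By the triangle inequality, it remains to compare the sampled versions of $V^{(e)}$ and $V$, for each $e$.

*Step 3: one marked jump.* Condition also on the numbers $M_j$ of marked jumps in the exposed gaps. Label the jumps within each gap in random order. For a marked jump in gap $j$, the age $a_l=t_j-\tau_l$ is uniform on $[0,g_j]$ and independent of $Y_l$, and different jumps are independent. Put

$$
Z_l=Y_l+v(Y_l)\zeta_e(a_l),\qquad \vartheta_l(t)=v(Y_l)\{\zeta_e(t-\tau_l)-\zeta_e(a_l)\}1_{\{t\ge t_j\}} .
$$

At a sampling time $t$, this jump contributes $Z_l1_{\{t\ge t_j\}}+\vartheta_l(t)$ to $V^{(e)}$ and $Y_l1_{\{t\ge t_j\}}$ to $V$.

Let $\pi_j=\mathbb P(a_l<\ell)=1\wedge(\ell/g_j)$. Given $a_l$, the density of $Z_l$ is $h_{\zeta_e(a_l)}/\lambda$. By (5.9), the ratio of the densities of $Z_l$ and $Y_l$ is $1+O(\delta\pi_j)$, and

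$$\mathrm{KL}(Z_l\,\|\,Y_l)\le C\delta^2\pi_j^2,\qquad \mathbb P(a_l<\ell\mid Z_l)\le C\pi_j . \tag{5.10}$$

Identify a function with the vector of its increments between successive observation times, starting from time zero, each divided by the square root of the elapsed time. Then $W$ becomes a standard Gaussian vector.

We have $\vartheta_l=0$ unless $a_l<\ell$. The Cauchy–Schwarz inequality gives $|\vartheta_l|^2\le\int(\vartheta_l')^2\le C\delta^2/\ell$ for the Euclidean norm. If $g_{j+1}\ge\ell$, only one coordinate can be nonzero, and $|\vartheta_l|^2\le C\delta^2/g_{j+1}$. With (5.10) we obtain

$$|\vartheta_l|\le\frac{C\delta}{\sqrt\ell},\qquad \mathbb E\big[|\vartheta_l|\;\big|\;Z_l\big]\le\frac{C\delta\pi_j}{\sqrt{\ell\vee g_{j+1}}}. \tag{5.11}$$

*Step 4: all marked jumps.* For $1\le i\le\lceil k\rceil$, let group $i$ consist of the exposed gaps with $t_j\in(i-1,i]$. Let $M^{(i)}$ be the number of marked jumps in this group, and let $\Theta_i$ be the sum of their vectors $\vartheta_l$.

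Given only the sampling times, $M^{(i)}$ is Poisson with mean at most $2\lambda$. So the event $\Omega_n=\{\max_iM^{(i)}\le\ell^{-1/2}\}$ satisfies

$$\mathbb P(\Omega_n^c)\le Ck\exp(-\ell^{-1/2})\to0 .$$

On $\Omega_n$, (5.11) gives $|\Theta_i|\le C\delta/\ell\le1$ for large $n$.

The vector $\Theta_i$ involves only gaps whose left endpoint lies in $(i-1,i+1)$. Groups of equal parity therefore occupy disjoint coordinates. Write $W=W'+W''$ with independent $N(0,I/2)$ vectors, and compare

$$
\Big((Z_l)_l,\;W'+\sum_{i\text{ even}}\Theta_i,\;W''+\sum_{i\text{ odd}}\Theta_i\Big)\qquad\text{with}\qquad\big((Y_l)_l,\;W',\;W''\big).
$$

The sampled versions of $V^{(e)}$ and $V$ are the same function of these two triples. Given $(Z_l)_l$, the $\Theta_i$ are independent. We apply the chain rule, (5.10), Lemma 5.2 and (5.11), followed by the Cauchy–Schwarz inequality within each group. On $\Omega_n$, this bounds the divergence between the triples by

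$$C\delta^2\sum_iM^{(i)}\sum_{j\text{ in group }i}\frac{M_j\pi_j^2}{\ell\vee g_{j+1}} .$$

For $j$ in group $i$, given the sampling times, $\mathbb E[M^{(i)}M_j]\le(1+2\lambda)\lambda g_j$. For an exposed gap,

$$\frac{g_j\pi_j^2}{\ell\vee g_{j+1}}\le\frac{\ell^2}{(\ell\vee g_j)(\ell\vee g_{j+1})}=\frac{\ell}{\ell\vee g_j\vee g_{j+1}} .$$

Now average over the counts and the sampling times. By the inequalities of Pinsker and Jensen, the total variation distance between the data from $V^{(e)}$ and from $V$ is at most

$$\mathbb P(\Omega_n^c)+C\{\delta^2I_n(\ell)\}^{1/2}\to0 .\qquad∎$$

### 5.4 Proof of Proposition 3.2

Put $\ell=n^{-1/3}$ and keep the notation $\bar X$, $t^*$ from Section 5.3. Add $t^*$ and $k$ to the observation times. Divide each gap in $[t^*,k]$ of length at least $\ell$ into cells with lengths in $[\ell,2\ell]$. At most $n+1$ shorter gaps remain in $[t^*,k]$.

Under $\mathbf H_0$ take $\bar X$. For the alternative, start from the process in the proof of Theorem 3.1(a). Let $\tilde\Phi$ be the increasing map of $J$ which carries $\nu^{(\delta)}|_J$ to $\nu^{(-\delta)}|_J$. Whenever a $J$-jump of size $y$ occurs in the first half of a cell, add a constant drift on the second half, with total displacement $\tilde\Phi(y)-y=O(\delta)$. Since $\delta/\ell\to0$ and $k\le\ell^{-3}$, the drift can be truncated as in Step 1 of Section 5.3.

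On a cell of length $d$, the $J$-jumps and their displacements add up to a compound Poisson variable with intensity measure

$$\tfrac d2\,\nu^{(-\delta)}|_J+\tfrac d2\,\nu^{(\delta)}|_J=d\,\nu|_J .$$

Before truncation, the increments over the cells and the remaining gaps are independent. Those over cells have exactly the same law under both hypotheses. The short gaps contribute a divergence of at most $C(n+1)\ell\delta^2\to0$. ∎

### 5.5 Proof of Theorem 4.1

We first record two facts which hold under $\mathbf H_1(\delta)$ for any $\delta=\delta_n\to0$.

Since $f_z(x)=\int_0^11_{\{x\ge z+y/q\}}\chi'(y)\,dy$, replacing $S_n$ by the sum over the true jumps turns $T_n$ into

$$\tilde T_n=\max_{\theta,z}\Big|\int_0^1\mathbb T_n^\circ(\theta,z+y/q)\,\chi'(y)\,dy\Big| .$$

The grid has at most $Cq^3$ points, and $\|f_z\|\le Cq^4$. By Theorem 2.3, uniformly in $b$ and $\sigma$,

$$\mathbb E|T_n-\tilde T_n|\le Cq^7(k^{-1/2}+k^{1/2}s_n). \tag{5.12}$$

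Second, $\mu$ is a Poisson random measure because its compensator is deterministic (Jacod and Shiryaev, 2003, Theorem II.4.8). Its law does not depend on $b$ or $\sigma$. In $\ell^\infty([0,1]\times[\varepsilon,\infty))$ we have

$$
\mathbb E\mathbb T_n^\circ(\theta,z)=-k^{1/2}\delta\,(\theta\wedge\theta_0-\theta\theta_0)\gamma(z),\qquad \mathbb T_n^\circ-\mathbb E\mathbb T_n^\circ\rightsquigarrow\mathbb T . \tag{5.13}
$$

The mean is a direct computation. For $\delta=0$, the map $(t,x)\mapsto(t/k,U(x))$ turns the jumps of size at least $\varepsilon$ into a Poisson process of rate $k$ on $[0,1]\times[0,U(\varepsilon)]$. Its centred counting process, divided by $k^{1/2}$, converges weakly in the uniform norm to a Brownian sheet (Bickel and Wichura, 1971). This gives (5.13) for $\delta=0$.

The case $\delta>0$ arises from this one by deleting and adding Poisson points with total intensity $O(k\delta)$. By the two-parameter Doob inequality (Wichura, 1969), the expected squared supremum of either centred counting process is at most 16 times its total intensity. Their effect on $\mathbb T_n^\circ-\mathbb E\mathbb T_n^\circ$ is thus $O_{\mathbb P}(\delta^{1/2})$.

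Now take $\delta=ak^{-1/2}$. The limit of $\mathbb T_n^\circ$ has continuous paths on $[0,1]\times[\varepsilon,\infty]$, and the grid becomes dense in this compact set. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) gives $\tilde T_n-T_n^\circ\to0$ in probability, as well as the stated limit for $T_n^\circ$. By (5.12), the same holds with $T_n$ in place of $\tilde T_n$.

Under $\mathbf H_0$, Theorem 2.3 and Chebyshev's inequality give $S_n(1,f_\varepsilon)/k\to U(\varepsilon)$ in probability. Since $U$ is continuous, scaling shows that $\sup|\mathbb T|$ has the law of $U(\varepsilon)^{1/2}\sup_{[0,1]^2}|\mathbb K|$, which has no atoms. The rejection probability therefore tends to $\alpha$ along every sequence of processes in $\mathbf H_0$, and hence uniformly. ∎

### 5.6 Proof of Theorem 4.2

*Upper bound.* Let $\rho_n=\delta/r_n\to\infty$ and $\varepsilon\le\min J$. Choose $q\to\infty$ with $q^7=O(\rho_n^{1/4})$, and reject if $T_n>\rho_n^{1/2}k^{1/2}r_n$.

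Recall that $k^{1/2}r_n\ge1$. By (5.12) and (5.13), uniformly over $\mathbf H_0$,

$$T_n=O_{\mathbb P}(\rho_n^{1/4}k^{1/2}r_n).$$

Uniformly over $\mathbf H_1(\delta)$, the same relations give

$$T_n\ge\{\theta_0(1-\theta_0)\|\gamma\|_\infty+o(1)\}\,\rho_nk^{1/2}r_n-O_{\mathbb P}(\rho_n^{1/4}k^{1/2}r_n).$$

Both error probabilities tend to zero.

*Lower bound.* Let $\delta=o(r_n)$. All our arguments apply along subsequences. If $s_n\le k^{-1/2}$, Theorem 3.1(a) applies, so we may assume $ks_n^2>1$.

Since $ks_n^2=\Delta N\eta_n^2$, and $N\eta_n^2\le1$ for $N\le1$, we must have $N>1$. Put $\ell=s_n$. By (2.2), there is $c=c(\kappa)\in(0,1)$ with

$$\ell\le\Delta N^{-c}=\Delta^{1-c}k^{-c}\le k^{-c}.$$

We evaluate (3.1) by the formula for the mean in Lemma 5.1 and distinguish which of the two gaps is shorter than $\ell$. This yields

$$
I_n(\ell)\le2n\,\mathbb P(G<\eta_n)\;\mathbb E\Big[\ell+\frac{\ell}{\ell\vee\Delta G}\Big]\le Cn\,\eta_n^{1+\kappa}\Big(1+\mathbb E\frac1{\eta_n\vee G}\Big).
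$$

By Condition 2.1(c), the last bracket is at most $C\eta_n^{\kappa-1}$ for $\kappa<1$, at most $C\log(e/\eta_n)$ for $\kappa=1$, and bounded for $\kappa>1$. By (5.1),

$$I_n(\ell)\le Cn\psi(\eta_n)\le Cs_n^{-2}.$$

Since $\delta=o(s_n)$, Theorem 3.1(b) applies. ∎

### 5.7 Proof of Corollary 4.3

(a) If $ks_n^2$ is bounded, the rate is attainable by Theorem 4.2. Otherwise $ks_n^2\to\infty$ along a subsequence. There, $\delta=(s_nk^{-1/2})^{1/2}$ satisfies $k^{1/2}\delta\to\infty$ and $\delta/r_n\to0$, so the rate is not attainable.

For $\kappa<1$, $\kappa=1$ and $\kappa>1$, the quantity $ks_n^2$ equals

$$
\big(n\Delta^{3+1/\kappa}\big)^{\kappa/(1+\kappa)},\qquad
\Big\{\frac{n\Delta^4}{\log(e+n\Delta^2)}\Big\}^{1/2},\qquad
\big(n\Delta^{3+2/(1+\kappa)}\big)^{(1+\kappa)/(3+\kappa)},
$$

respectively. In the middle case, $\log(e+n\Delta^2)\asymp\log n$ if $\Delta\ge n^{-1/3}$, and $n\Delta^4\le n^{-1/3}$ otherwise. This proves both assertions.

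(b) Suppose that $n\Delta^3=k\Delta^2\to\infty$ along a subsequence. Then $k^{1/2}n^{-1/3}=(n\Delta^3)^{1/6}\to\infty$, and Proposition 3.2 settles the deterministic case.

If all gaps are at least $c_0\Delta$, take $\ell=c_0\Delta\wedge k^{-1/4}$. Then $I_n(\ell)=0$ and $k^{1/2}\ell\to\infty$. Theorem 3.1(b) applies with $\delta=(\ell k^{-1/2})^{1/2}$. ∎

### 5.8 Additional auxiliary results

**Lemma 5.1.** *Assume Condition 2.1(b), and let $G,G'$ be independent with density $p$. Let $\Psi$ be a deterministic measurable function with $\int\mathbb E(|\Psi|+\Psi^2)(t,G,G')\,dt<\infty$. Then $\Sigma=\sum_j\Psi(t_{j-1},G_j,G_{j+1})$ satisfies*

$$
\mathbb E\Sigma=\frac1\Delta\int\mathbb E\Psi(t,G,G')\,dt,\qquad \operatorname{Var}\Sigma\le\frac C\Delta\int\mathbb E\Psi(t,G,G')^2\,dt,
$$

*where $C$ depends only on $p$.*

*Proof.* By scaling, let $\Delta=1$. By truncation and Fatou's lemma, we may assume that $\Psi$ vanishes for $t$ outside a bounded interval. Enumerate the points from the first one to the right of its left endpoint. The subsequent gaps are independent of this point and of each other, with density $p$. As the point process has intensity one, the formula for the mean follows.

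Put $\Psi_1(t,x)=\mathbb E\Psi(t,x,G')$ and $\Psi_0(t)=\mathbb E\Psi_1(t,G)$, and write

$$\Psi=(\Psi-\Psi_1)+(\Psi_1-\Psi_0)+\Psi_0 .$$

The first two parts give sums of martingale differences, each with variance at most $\int\mathbb E\Psi^2\,dt$. For the third, we use the Bartlett spectrum of a stationary renewal process with an absolutely continuous gap law of mean one and finite variance (see Daley and Vere-Jones, 2003, Section 8.2):

$$
\operatorname{Var}\sum_j\Psi_0(t_j)=\frac1{2\pi}\int|\hat\Psi_0(\xi)|^2\,\frac{1-|\hat p(\xi)|^2}{|1-\hat p(\xi)|^2}\,d\xi .
$$

Here hats denote Fourier transforms. The fraction is continuous for $\xi\ne0$. It tends to $\operatorname{Var}G$ at zero and to one at infinity, so it is bounded. Plancherel's identity and $\Psi_0^2\le\mathbb E\Psi^2$ complete the proof. ∎

**Lemma 5.2.** *Let $\Theta$ be a random vector with $|\Theta|\le1$, independent of $\Gamma\sim N(0,I/2)$. Then $\mathrm{KL}(\Theta+\Gamma\,\|\,\Gamma)\le7(\mathbb E|\Theta|)^2$.*

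*Proof.* Let $\Theta'$ be an independent copy of $\Theta$. The divergence is at most the chi-square divergence, which by a Gaussian integration equals $\mathbb E\exp(2\,\Theta\cdot\Theta')-1$. Now use $\Theta\cdot\Theta'\le|\Theta||\Theta'|$ and $e^{2x}-1\le7x$ on $[0,1]$. ∎
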